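\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title[Sections of Markov fields]{Generalized Whittle-Mat\'ern random field as a section of a Markov field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Whittle-Mat\'ern field on $\R^n$ has spectral density proportional to $(|\omega|^{2\alpha}+\lambda^2)^{-\gamma}$, where $0<\alpha\le1$, $\lambda>0$ and $\alpha\gamma>n/2$. We ask whether it is the restriction to a subspace of a stationary Gaussian Markov field in higher dimension. For Markov fields of finite order, whose spectral density is the reciprocal of a polynomial, this is so if and only if $\alpha$ and $\gamma$ are both rational. Two extra dimensions then suffice, and the Markov field can be taken to solve a stochastic partial differential equation with constant coefficients. The result follows from a description of all sections of stationary Markov fields of finite order: their spectral densities are exactly the volumes of semialgebraic families that are bounded below by the reciprocal of a polynomial. If the polynomial defining the Markov field may be replaced by an entire function of order less than one, then one extra dimension suffices for all $\alpha$ and $\gamma$.
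\end{abstract}

\maketitle

\section{Introduction}
Geostatistical measurements are often made on a set of lower dimension than the medium which produces them. A soil survey samples the surface of a three-dimensional body, and a borehole samples a line. A field with complicated correlations may therefore be only a section of a field which obeys a local law in a larger space. This idea goes back to Whittle, who introduced stochastic differential equations as spatial models \cite{W54} and later accounted for power-law covariances by a diffusion in three dimensions \cite{W62}.

The Gaussian fields with a local law are the Markov fields. Their theory was developed by Pitt \cite{Pi}, Kotani \cite{Ko}, Rozanov \cite{Ro} and others. The basic stationary examples, the Markov fields of finite order, have spectral density $1/P$ with $P$ a polynomial. The Whittle-Mat\'ern (WM) field, with spectral density proportional to $(|\omega|^2+\lambda^2)^{-\gamma}$, is of this kind when $\gamma$ is an integer, a fact much used in computation \cite{LRL}. For half-integer $\gamma$ it is a hyperplane section of a WM field of integer order; see \cite{LSSW} for the same phenomenon when $\lambda=0$. For other $\gamma$ one usually resorts to approximation \cite{BK}.

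Lim and Teo \cite{LT} introduced the generalized Whittle-Mat\'ern (GWM) field, in which $|\omega|^2$ is replaced by $|\omega|^{2\alpha}$, and raised the question of its Markov property. By the classical criterion it is not Markov when $\alpha<1$. This leaves open whether it is a section of a stationary Markov field. Local descriptions of fractional operators by means of an extra variable were found by Molchanov and Ostrovskii \cite{MO} and Caffarelli and Silvestre \cite{CS}. They were extended to higher powers of the Laplacian by Yang \cite{Ya}, and to complete Bernstein functions by Kwa\'snicki and Mucha \cite{KM}, whose theorem covers the GWM model when $\alpha\gamma\le1$. In general the coefficients in these constructions depend on the extra variable, so the extended field is not stationary. Here we require invariance under all translations. As far as we know, the sections of stationary Markov fields have not been determined before.

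The answer for the GWM field is arithmetic. It is a section of a stationary Markov field of finite order if and only if $\alpha$ and $\gamma$ are rational, and two extra dimensions are then enough. The necessity is a short consequence of a theorem of Comte, Lion and Rolin \cite{CLR}. The main work is the converse. We show that a spectral density is obtained from some $1/P$ by integrating out variables as soon as it is the volume of a semialgebraic family and is bounded below by the reciprocal of a polynomial. Representations of algebraic functions and volumes by integrals of rational functions are familiar \cite{DL,KZ,VS}. For a Markov field, however, the integrand must be positive, the domain must be the whole space, and the numerator must be $1$.

Section \ref{s2} recalls the GWM model and the Markov property. In Section \ref{s3} we determine the sections of stationary Markov fields of finite order (Theorem \ref{t1}). Section \ref{s4} applies this to the GWM field (Theorem \ref{t2}). There we also allow $P$ to be entire of order less than one, determine the sections in this class, and find that every GWM field is a hyperplane section (Theorem \ref{t3}). Section \ref{s5} gives an explicit planar Markov field for a model close to the one fitted to wind speed in \cite{LT}. Remaining questions are stated in the concluding section, and the technical derivations are given in the appendix.

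\section{Generalized Whittle-Mat\'ern Model and Markov Fields}\label{s2}
Throughout, a field is a real, centered, stationary Gaussian field $X$ on some $\R^m$ with an integrable spectral density $F$, so that
$\langle X(x)X(0)\rangle=\int e^{ix\cdot\xi}F(\xi)\,d\xi$ and $F$ is even. Statements about spectral densities are meant almost everywhere. The GWM field $Y_{\alpha,\gamma}$ on $\R^n$ is the stationary solution of
\begin{equation}\label{spde}
[(-\Delta)^\alpha+\lambda^2]^{\gamma/2}\,Y_{\alpha,\gamma}=W,
\end{equation}
where $W$ is white noise. We always assume $0<\alpha\le1$, $\lambda>0$ and $\alpha\gamma>n/2$. Its spectral density is
\begin{equation}\label{gwm}
S_{\alpha,\gamma}(\omega)=\frac{(2\pi)^{-n}}{(|\omega|^{2\alpha}+\lambda^2)^\gamma}
=\frac{1-\gamma\lambda^2|\omega|^{-2\alpha}+O(|\omega|^{-4\alpha})}{(2\pi)^n|\omega|^{2\alpha\gamma}}
\qquad(|\omega|\to\infty).
\end{equation}

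A field $Y$ on $\R^n$ is a \emph{section} of a field $X$ on $\R^{n+k}$, $k\ge0$, if $Y(\cdot)$ and $X(\cdot,0)$ have the same law. For their spectral densities $S$ and $F$ this means that
\begin{equation}\label{sec}
S(\omega)=\int_{\R^k}F(\omega,\eta)\,d\eta .
\end{equation}

Recall that $X$ is \emph{Markov} if, for every bounded open set $U$ and every $\varepsilon>0$, its restrictions to $U$ and to $U^c$ are conditionally independent given its restriction to the $\varepsilon$-neighborhood of $\partial U$. Some nondegeneracy is needed to make our question meaningful. Indeed $X(t,u)=Y(t)$, which has no spectral density, is Markov for every $Y$, since its values on $\partial U$ determine those in $U$.

By a \emph{symbol} we mean an even entire function $P$ on $\mathbb C^m$ such that $P\ge0$ on $\R^m$, $1/P\in L^1(\R^m)$, and $|P(\zeta)|\le Ce^{|\zeta|^\theta}$ for some $\theta\in(0,1)$. The following facts are classical \cite{Pi,Ko,Ro}. Since our symbols are in general not elliptic, proofs are included in the appendix.
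\begin{itemize}
\item[(M1)] If $P$ is a symbol, the field with spectral density $1/P$ is Markov.
\item[(M2)] If $X$ is Markov and $\int(1+|\xi|)^{-L}F(\xi)^{-1}d\xi<\infty$ for some $L$, then $1/F$ is a polynomial.
\end{itemize}
We call the field in (M1) a \emph{regular Markov field}, and say that it has \emph{finite order} if $P$ is a polynomial. By (M1) and (M2), $Y_{\alpha,\gamma}$ is itself Markov exactly when $\alpha=1$ and $\gamma$ is an integer.

Markov fields of finite order arise from evolution equations. Let $p(\xi,z)=\sum_{j=0}^d a_j(\xi)z^j$, where $d\ge1$, $a_d\not\equiv0$, and the $a_j$ are polynomials on $\R^m$ with $\overline{a_j(\xi)}=a_j(-\xi)$. Suppose that $p$ is \emph{stable}, that is, for almost every $\xi$ all its zeros $z$ have negative real part. If $|p(\xi,i\sigma)|^{-2}$ is integrable on $\R^{m+1}$, the equation
\begin{equation}\label{evol}
p(-i\nabla_x,\partial_\tau)X(x,\tau)=W(x,\tau)
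\end{equation}
has a stationary solution which is a Markov field with symbol $(2\pi)^{m+1}|p(\xi,i\sigma)|^2$. We call $X(\cdot,0)$ an \emph{equilibrium field} on $\R^m$.

Its spectral density is computed by a standard method of control theory \cite{As}. The polynomials $p$ and $p^*(\xi,z)=\sum_j\overline{a_j(\xi)}(-z)^j$ are coprime over $\mathbb C(\xi)$. Hence $qp^*+\tilde qp=1$ for some $q=\sum_{j<d}q_j(\xi)z^j$ and $\tilde q$ with coefficients rational in $\xi$. Summing the residues of $1/(pp^*)=q/p+\tilde q/p^*$ in the left half-plane gives
\begin{equation}\label{bez}
\int_{\R}\frac{d\sigma}{|p(\xi,i\sigma)|^2}=2\pi\,\frac{q_{d-1}(\xi)}{a_d(\xi)}.
\end{equation}
Thus an equilibrium field has a rational spectral density. For example, $1+a_1z+a_2z^2+a_3z^3$ is stable when $a_1,a_2>0$ and $0\le a_3<a_1a_2$. In this case one can take
\[
q(z)=\frac12+\frac{a_2(a_2z+a_3z^2)}{2(a_1a_2-a_3)},\qquad \tilde q(z)=q(-z),
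\]
and \eqref{bez} becomes
\begin{equation}\label{cub}
\int_\R\frac{d\sigma}{(1-a_2\sigma^2)^2+\sigma^2(a_1-a_3\sigma^2)^2}=\frac{\pi a_2}{a_1a_2-a_3}.
\end{equation}

\section{Spectral Densities of Sections of Markov Fields}\label{s3}
A set is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities with real coefficients. A function is semialgebraic if its graph is. We use the following standard facts \cite{BCR,vdD}. Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. The fibers of a semialgebraic family have boundedly many connected components, and a point of each nonempty fiber can be chosen semialgebraically. A semialgebraic function on $\R^m$ satisfies a nontrivial polynomial equation, and is continuous on an open semialgebraic set of full measure. A semialgebraic function of one variable is, near $0^+$ and near $+\infty$, either zero or asymptotic to a constant multiple of a rational power.

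We call $S$ a \emph{volume function} if, for some semialgebraic $A\subset\R^n\times\R^k$,
\[
S(\omega)=\vol A_\omega\quad\text{a.e.},\qquad A_\omega=\{\eta\in\R^k:(\omega,\eta)\in A\}.
\]
A function $f$ is \emph{polynomially bounded below} if $f(\xi)\ge c(1+|\xi|)^{-L}$ almost everywhere, for some $c,L>0$.

Suppose that $S$ is given by \eqref{sec} with $F=1/P$ and $P$ a polynomial. Then $S(\omega)$ is the volume of $\{(\eta,y):y>0,\ yP(\omega,\eta)<1\}$. Restricting the integral to $|\eta|\le1$ shows that $S$ is polynomially bounded below. To prove that these two conditions are sufficient, we treat rational functions, semialgebraic functions and volume functions in turn. Each case is reduced to the one before it.

\medskip\noindent
\textbf{Case I.} Let $R$ be an even rational function on $\R^m$ which is polynomially bounded below. Write $R=N/Q$ with even polynomials $N,Q$ which are positive almost everywhere. This is possible: if $Q_0$ is any denominator of $R$, take $Q=(Q_0(\xi)Q_0(-\xi))^2$. Choose $M=C(1+|\xi|^2)^L$, with $L$ an integer, such that $MR>1$ almost everywhere, and put
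\begin{equation}\label{pdef}
p(\xi,z)=1+Mz+Nz^2+(MN-Q)z^3 .
\end{equation}
For almost every $\xi$ the coefficients are positive and $a_1a_2-a_3=Q>0$. Hence $p$ is stable, and \eqref{cub} gives
\begin{equation}\label{caseI}
\int_\R\frac{d\sigma}{|p(\xi,i\sigma)|^2}=\pi R(\xi).
\end{equation}
If $R$ is integrable, it is therefore the spectral density of the equilibrium field defined by a constant multiple of $p$.

\medskip\noindent
\textbf{Case II.} Let $g:\R^m\to[0,\infty)$ be semialgebraic and polynomially bounded below. We construct a rational function $R$ on $\R^{m+1}$, polynomially bounded below, such that
\begin{equation}\label{caseII}
\int_\R R(\xi,\eta)\,d\eta=g(\xi)\quad\text{a.e.}
\end{equation}
The idea is to sum Cauchy densities centered at all the conjugates of an algebraic function. If the densities are narrow enough, the nonreal conjugates contribute exactly zero to the integral.

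Choose a positive polynomial $E$ with $g\ge2\pi/E$ almost everywhere, and let $g_0=\max(g-2\pi/E,0)$. Let $K=\R(\xi)$. A statement holds for \emph{generic} $\xi$ if it holds outside the zero set of a nonzero polynomial.

The graph of $g_0$ is a finite disjoint union of sets defined by sign conditions on polynomials $q(\xi,y)$. It also lies in the zero set of a nonzero polynomial. Consider the distinct monic irreducible factors $Q\in K[y]$ of the latter. For generic $\xi$ their roots are all simple and distinct. Each $Q$ either divides a given $q$ in $K[y]$, or has no root in common with it for generic $\xi$. Consequently there are finitely many systems
\begin{equation}\label{sys}
Q(\xi,y)=0,\qquad q_1(\xi,y)>0,\ \dots,\ q_l(\xi,y)>0,
\end{equation}
with each $q_j$ coprime to $Q$, which have the following property. For generic $\xi$ exactly one of them has a real solution $y$, and its only real solution is $y=g_0(\xi)$. Let $J$ be the number of systems.

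Fix one system and replace it by the equations
\begin{equation}\label{sys2}
Q(\xi,y)=0,\qquad z_j^2=q_j(\xi,y),\quad j=1,\dots,l .
\end{equation}
For generic $\xi$ these have $2^l\deg Q$ distinct complex solutions. The number of real solutions is $2^l$ if \eqref{sys} is solvable, and $0$ otherwise. Choose a linear form $x$ in $y,z_1,\dots,z_l$, with constant real coefficients, which separates the solutions for one such $\xi$.

Let $\mathsf X$ and $\mathsf Y$ be the matrices of multiplication by $x$ and $y$ in the monomial basis of the algebra $K[y,z_1,\dots,z_l]/(Q,z_1^2-q_1,\dots,z_l^2-q_l)$. Their entries lie in $K$. For generic $\xi$ they are simultaneously diagonalizable, and their eigenvalues are the values of $x$ and $y$ at the solutions of \eqref{sys2}. The discriminant of the characteristic polynomial of $\mathsf X$ is not identically zero, so $x$ separates the solutions for generic $\xi$. As the complex conjugate of a solution is a solution, $x$ is then real only at the real solutions.

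The function
\[
\Lambda(\xi)=\sum_{\text{nonreal solutions}}\left(\frac{2}{|\operatorname{Im}x|}+JE(\xi)\,|y|\,\sup_{\eta\in\R}\frac{1+\eta^2}{|\eta-x|^2}\right)
\]
is finite for generic $\xi$ and semialgebraic. So it generically satisfies a monic polynomial equation with coefficients $c_j\in K$, and hence $\Lambda\le1+\max|c_j|\le2+\sum c_j^2$. Put $\varepsilon=1/(2+\sum c_j^2)\in K$, so that $\varepsilon>0$ and $\varepsilon\Lambda\le1$ generically. Define
\begin{equation}\label{trace}
R_*(\xi,\eta)=\frac{\varepsilon}{2^l\pi}\operatorname{tr}\Bigl[\mathsf Y\bigl((\eta-\mathsf X)^2+\varepsilon^2\bigr)^{-1}\Bigr]
=\frac1{2^l\pi}\sum_{\text{solutions}}\frac{\varepsilon y}{(\eta-x)^2+\varepsilon^2}.
\end{equation}
The first expression shows that $R_*$ is a real rational function of $(\xi,\eta)$.

In the second expression, each real solution gives a nonnegative term whose integral over $\eta$ is $2^{-l}g_0(\xi)$. For a nonreal solution we have $|\operatorname{Im}x|\ge2\varepsilon$. The two poles $x\pm i\varepsilon$ then lie in the same half-plane, so the term has integral zero. Moreover $|(\eta-x)^2+\varepsilon^2|\ge\frac34|\eta-x|^2$ for real $\eta$. Since $\varepsilon\Lambda\le1$, the nonreal terms together have modulus at most $1/(JE(1+\eta^2))$. Summing over the $J$ systems, we find that
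\[
R=\frac{2}{E(1+\eta^2)}+\sum R_*\ \ge\ \frac1{E(1+\eta^2)}
\]
for generic $\xi$, and that $\int R\,d\eta=2\pi/E+g_0=g$ almost everywhere. This proves \eqref{caseII}.

\medskip\noindent
\textbf{Case III.} Let $S(\omega)=\vol A_\omega$ be a volume function which is finite almost everywhere and polynomially bounded below. We construct a semialgebraic function $g\ge0$ on $\R^{n+k}$, polynomially bounded below, such that
\begin{equation}\label{caseIII}
\int_{\R^k}g(\omega,\eta)\,d\eta=S(\omega)\quad\text{a.e.}
\end{equation}
The indicator of $A$ has the right integral but no lower bound. We shall remove part of its mass and spread that part over $\R^k$. The difficulty is that the amount removed must be semialgebraic in $\omega$, whereas $S$ is usually transcendental.

Two estimates are needed, and both are derived in the appendix. First, let $B_x\subset[-r(x),r(x)]^k$ be a semialgebraic family of sets, with $r>0$ semialgebraic. Then there is a semialgebraic function $\phi$ with $0\le\phi\le\mathbf 1_B$ such that $v(x)=\int\phi(x,\eta)\,d\eta$ is semialgebraic and
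\begin{equation}\label{core}
v(x)\le\vol B_x\le C_\theta\,r(x)^{k(1-\theta)}\,v(x)^\theta\qquad\text{for every }\theta\in(0,1),
\end{equation}
with $C_\theta$ independent of $x$. Second, there are a rational $\kappa>0$, a constant $C_1$ and a semialgebraic function $r_0\ge1$ such that, for almost every $\omega$,
\begin{equation}\label{tail}
\vol\bigl(A_\omega\setminus[-r,r]^k\bigr)\le C_1r^{-\kappa}\qquad\text{for all }r\ge r_0(\omega).
\end{equation}

Choose a positive polynomial $E$ with $S\ge2/E$. Let $r=\max(r_0,(C_1E)^{1/\kappa})$ and $B_\omega=A_\omega\cap[-r(\omega),r(\omega)]^k$. By \eqref{tail}, $\vol B_\omega\ge1/E(\omega)$ almost everywhere. With $\phi$ and $v$ as in \eqref{core}, we obtain
\begin{equation}\label{low}
1/E(\omega)\le C_\theta\,r(\omega)^{k(1-\theta)}v(\omega)^\theta .
\end{equation}
Let $\Omega$ be an open semialgebraic set of full measure on which $r$ and $v$ are continuous. Then \eqref{low} holds at every point of $\Omega$, for every $\theta$.

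Put $w(T)=\inf\{v(\omega):\omega\in\Omega,\ |\omega|<T\}$. If $w(T)=0$, there is a semialgebraic map $s\mapsto\omega(s)\in\Omega$, $0<s<1$, with $|\omega(s)|<T$ and $v(\omega(s))\le s$. For some $b$ we have $r(\omega(s))\le s^{-b}$ when $s$ is small. Take $\theta$ with $\theta>bk(1-\theta)$. Then the right side of \eqref{low} tends to zero along $\omega(s)$ as $s\to0$, while the left side does not. Hence $w(T)>0$ for all $T$. Being semialgebraic and nonincreasing, $w$ satisfies $w(T)\ge cT^{-L}$ for $T\ge1$, so $v$ is polynomially bounded below. The function
\[
g(\omega,\eta)=\mathbf 1_A(\omega,\eta)-\phi(\omega,\eta)+v(\omega)\prod_{j=1}^k\frac1{\pi(1+\eta_j^2)}
\]
now has all the properties required in \eqref{caseIII}.

\medskip
We can now combine the three cases. Let $S$ be a spectral density which is polynomially bounded below. If $S$ is a volume function, Cases III and II give a rational function $R$ on $\R^{n+k+1}$, polynomially bounded below, whose integral over the last $k+1$ variables is $S$. If $S$ is semialgebraic, Case II alone gives such an $R$ on $\R^{n+1}$. Since $S$ is even, we may replace $R(\xi)$ by $\frac12(R(\xi)+R(-\xi))$. The function $R$ is integrable by Tonelli's theorem, so Case I shows that it is the spectral density of an equilibrium field.

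Conversely, an equilibrium field is a section of a Markov field of finite order, and its spectral density is rational by \eqref{bez}. The integral of a rational function over one variable is semialgebraic in the other variables, being $2\pi i$ times the sum of the residues in the upper half-plane. We have proved the following.

\begin{theorem}\label{t1}
For a field $Y$ on $\R^n$ with spectral density $S$, the following are equivalent:
\begin{itemize}
\item[(i)] $Y$ is a section of a Markov field of finite order;
\item[(ii)] $Y$ is a section of an equilibrium field;
\item[(iii)] $S$ is a volume function and is polynomially bounded below.
\end{itemize}
Moreover, $Y$ is itself an equilibrium field if and only if $S$ is rational and polynomially bounded below. It is a section of an equilibrium field on $\R^{n+1}$ if and only if $S$ is semialgebraic and polynomially bounded below. In each case the equation \eqref{evol} can be taken to be of third order in time.
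\end{theorem}

\section{Markov Extensions of GWM Field}\label{s4}
The density $S_{\alpha,\gamma}$ is always polynomially bounded below. By Theorem \ref{t1}, what matters for finite order is only whether it is a volume function.

\subsection{Rationality of the exponents}\label{s41}
If $\alpha$ and $\gamma$ are rational, then $S_{\alpha,\gamma}$ is semialgebraic, and Theorem \ref{t1} applies.

For the converse we use the theorem of Comte, Lion and Rolin \cite{CLR}; see also \cite{CM}. It states that, for a globally subanalytic family of sets, and in particular for a semialgebraic one, the parameters at which the volume is finite form a globally subanalytic set. On that set the volume is a polynomial in finitely many globally subanalytic functions and in logarithms of positive such functions. A globally subanalytic function of one variable has a convergent Puiseux expansion at infinity. So if a semialgebraic family with one parameter $r$ has finite volume for almost every $r$, its volume has the form
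\begin{equation}\label{pui}
\sum_{j=0}^{J}(\log r)^j\sum_{l\ge l_0}c_{jl}\,r^{-l/q}
\end{equation}
for large $r$. Here $q$ is a positive integer, $l$ runs over integers, and the series converge.

Suppose that $S_{\alpha,\gamma}(\omega)=\vol A_\omega$ almost everywhere. By Fubini's theorem there is a unit vector $e$ such that this holds at $\omega=re$ for almost every $r>0$. By continuity, $S_{\alpha,\gamma}(re)$ has the form \eqref{pui} for all large $r$. A nonzero function of this form is asymptotic to $c\,r^{-l/q}(\log r)^j$ for some $c\ne0$, $l$ and $j$. Comparison with \eqref{gwm} shows that $\alpha\gamma$ is rational. Then $S_{\alpha,\gamma}(re)-(2\pi)^{-n}r^{-2\alpha\gamma}$ is again of the form \eqref{pui}, and a second comparison shows that $\alpha\gamma+\alpha$ is rational. Hence $\alpha$ and $\gamma$ are rational.

It is shown in \cite{LT} that the covariance decays like $|t|^{-n-2\alpha}$ when $\alpha<1$, and that the graph has dimension $\frac{3n}2+1-\alpha\gamma$ when $\alpha\gamma<\frac n2+1$. In this range our condition says that the memory exponent and the fractal dimension are both rational.

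\subsection{Number of hidden dimensions}
For rational $\alpha$ and $\gamma$, Theorem \ref{t1} replaces the fractional equation \eqref{spde} by a differential equation \eqref{evol} with one extra space variable and a time variable. The extra space variable can be dropped exactly when $S_{\alpha,\gamma}$ is a rational function. In that case its restriction to a generic line through the origin is an even rational function of $r$. Its expansion at infinity then contains only even integer powers, and \eqref{gwm} forces $\alpha=1$ and $\gamma\in\mathbb N$.

If we ask only for a Markov field, and not for an evolution equation, one extra variable sometimes suffices. For $\alpha=1$ and $\gamma=a/(2b)$ with $a,b\in\mathbb N$, scaling gives
\begin{equation}\label{wm}
\int_\R\frac{d\eta}{1+(|\omega|^2+\lambda^2)^a\eta^{2b}}=\frac{\text{const}}{(|\omega|^2+\lambda^2)^{\gamma}}.
\end{equation}
For $\alpha=1/2$ and $2\gamma\in\mathbb N$, write $(|\omega|+\lambda^2)^{2\gamma}=b_0+|\omega|b_1$, where $b_0$ and $b_1$ are polynomials in $|\omega|^2$. Formula \eqref{cub} with $a_1^2=b_0+|\omega|b_1$, $a_2=|\omega|b_1/2$ and $a_3=0$ gives
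\begin{equation}\label{half}
\int_\R\frac{d\eta}{1+b_0\eta^2+\frac14|\omega|^2b_1^2\eta^4}=\frac{\pi}{(|\omega|+\lambda^2)^\gamma}.
\end{equation}

\subsection{Elliptic symbols}
The symbols found above are in general not elliptic, and this cannot be avoided. Suppose that $Y_{\alpha,\gamma}$ is a section of a field whose symbol $P$ is an elliptic polynomial of degree $2d$ on $\R^{n+k}$. Let $P_{2d}$ be its principal part, and note that $2d>n+k$ by integrability. As $P$ is even, it has no terms of degree $2d-1$. For a unit vector $e$, and uniformly in $\eta$,
\[
P(re,r\eta)=r^{2d}P_{2d}(e,\eta)\bigl(1+O(r^{-2})\bigr)\qquad(r\to\infty).
\]
By \eqref{sec}, $S_{\alpha,\gamma}(re)=c\,r^{k-2d}(1+O(r^{-2}))$. Comparison with \eqref{gwm} gives $\alpha=1$ and $2\gamma=2d-k$. Conversely, for $\alpha=1$ and $2\gamma\in\mathbb N$ one uses the field itself if $\gamma$ is an integer, and a multiple of the symbol $(|\omega|^2+\eta^2+\lambda^2)^{\gamma+1/2}$ otherwise. We collect the results obtained so far.

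\begin{theorem}\label{t2}
Let $0<\alpha\le1$, $\lambda>0$ and $\alpha\gamma>n/2$.
\begin{itemize}
\item[(a)] $Y_{\alpha,\gamma}$ is a section of a Markov field of finite order if and only if $\alpha$ and $\gamma$ are rational.
\item[(b)] In that case it is a section of an equilibrium field on $\R^{n+1}$, and hence of a Markov field of finite order on $\R^{n+2}$. It is itself an equilibrium field if and only if $\alpha=1$ and $\gamma\in\mathbb N$.
\item[(c)] It is a section of a Markov field whose symbol is an elliptic polynomial if and only if $\alpha=1$ and $2\gamma\in\mathbb N$.
\end{itemize}
\end{theorem}

\subsection{Markov fields of infinite order}
We now show that the arithmetic condition disappears when all symbols are allowed. Let $S$ be given by \eqref{sec} with $F=1/P$ and $P$ a symbol. By Fatou's lemma the integral is a lower semicontinuous function of $\omega$, with values in $(0,\infty]$. Restricting it to $|\eta|\le1$ gives
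\begin{equation}\label{subexp}
S(\omega)\ge c\,e^{-|\omega|^\theta}\qquad\text{for some }c>0,\ \theta\in(0,1).
\end{equation}

Conversely, let $S$ be a lower semicontinuous spectral density satisfying \eqref{subexp}. Replacing it by $\max\{ce^{-|\omega|^\theta},\min(S(\omega),S(-\omega))\}$, we may assume that evenness and \eqref{subexp} hold everywhere. The Mittag-Leffler series
\[
E(\omega)=C\sum_{j\ge0}\frac{(\omega\cdot\omega)^j}{\Gamma(1+2j/\theta)}
\]
defines an even entire function of order $\theta$ which is comparable to $e^{|\omega|^\theta}$ on $\R^n$. Choose $C$ so that $\Sigma=ES\ge4$. The functions $h_j(\omega)=\inf_{\omega'}(\Sigma(\omega')+j|\omega-\omega'|)$, $j\ge1$, are even and continuous, are at least $4$, and increase to $\Sigma$. Put $h_0=4$.

We build up $\Sigma$ by adding narrow resonances at higher and higher frequencies $\eta=\pm T_j$. Let $T_0=0$, $P_0=1+\eta^2$ and $P_j=P_{j-1}G_j$, where
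\begin{equation}\label{G}
G_j(\omega,\eta)=\bigl(1-\eta^2/T_j^2\bigr)^2+c_j(\omega)^2\eta^2 .
\end{equation}
Here $T_j>T_{j-1}$, and $c_j$ is an even polynomial with $\inf c_j>0$. Write $f_j=\int d\eta/P_j$, so that $f_0=\pi<h_0$. In the appendix we show that $T_j$ and $c_j$ can be chosen inductively so that, for $j\ge1$,
\begin{gather}
\inf_{\R^n}(h_j-f_j)>0,\qquad \int_{|\eta|\le2T_j}\frac{d\eta}{P_j(\omega,\eta)}\ge h_j(\omega)-\frac1j\quad\text{for }|\omega|\le j,\label{ind1}\\
|G_j(\zeta)-1|\le2^{-j}\ \text{ for }|\zeta|\le j+2T_{j-1},\qquad |G_j(\zeta)|\le e^{2^{-j}(1+|\zeta|)^{1/2}},\label{ind2}
\end{gather}
where $\zeta\in\mathbb C^{n+1}$.

By \eqref{ind2}, $P_j$ converges locally uniformly to an even entire function $P_\infty$ of order at most $1/2$, which is positive on $\R^{n+1}$. Fatou's lemma and \eqref{ind1} give $\int d\eta/P_\infty\le\Sigma$. On the set $|\omega|\le j$, $|\eta|\le2T_j$ we have $P_\infty\le e^{2^{-j}}P_j$. Hence, for each fixed $\omega$ and all large $j$,
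\[
\int_\R\frac{d\eta}{P_\infty(\omega,\eta)}\ge e^{-2^{-j}}\Bigl(h_j(\omega)-\frac1j\Bigr),
\]
and the right side tends to $\Sigma(\omega)$. Thus $EP_\infty$ is a symbol on $\R^{n+1}$, and $\int d\eta/(EP_\infty)=S$. This proves the following.

\begin{theorem}\label{t3}
A field on $\R^n$ is a section of a regular Markov field if and only if its spectral density has a lower semicontinuous version and satisfies \eqref{subexp}. The Markov field can then be taken on $\R^{n+1}$. In particular, $Y_{\alpha,\gamma}$ is a hyperplane section of a regular Markov field for all $0<\alpha\le1$, $\lambda>0$ and $\gamma>n/(2\alpha)$.
\end{theorem}

\section{Application to wind speed modeling}\label{s5}
Lim and Teo \cite{LT} fitted the WM and GWM processes to the deseasonalized square roots of daily wind speeds at Roche's Point, Ireland. For the WM model they obtained $\gamma=1.0225$, which is close to the Ornstein-Uhlenbeck process. For the GWM model they obtained $\alpha=0.5186$ and $\gamma=4.1223$. Consider the nearby model $\alpha=1/2$, $\gamma=4$. After a change of the units of time and amplitude, its spectral density is $(2\pi)^{-1}(1+|\omega|)^{-4}$. Its covariance decays like $t^{-2}$, and it is not Markov.

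For this model there is a simpler symbol than the one given by \eqref{half}. We have $(1+|\omega|)^4=a+b$ with $a=1+6\omega^2+\omega^4$ and $b=4|\omega|(1+\omega^2)$, and
\[
\int_\R\frac{d\eta}{(1+a^2\eta^2)(1+b^2\eta^2)}=\frac{\pi}{a+b}.
\]
The model is therefore exactly the restriction to a line of the stationary Markov field in the plane with symbol
\[
P(\omega,\eta)=2\pi^2\bigl[1+(1+6\omega^2+\omega^4)^2\eta^2\bigr]\bigl[1+16\omega^2(1+\omega^2)^2\eta^2\bigr].
\]
We have not refitted the data, and we attach no physical meaning to the second coordinate. Data cannot decide whether an exponent is rational. The example shows instead that hyperbolic decay and a fractional spectrum, observed along a line, do not exclude a local and translation invariant law in the plane.

\section{Concluding Remarks}
We have determined the sections of regular Markov fields and of Markov fields of finite order. Every GWM field belongs to the first class, and it belongs to the second exactly when its two fractional orders are rational.

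Rational exponents are not enough for other models. The generalized Cauchy field has covariance $(1+|t|^{2\alpha})^{-\gamma}$, so its spectral density is the GWM covariance with $\lambda=1$. For $0<\alpha<1$ this density has the asymptotic expansion $\sum_{j\ge1}c_j|\omega|^{-n-2\alpha j}$ at infinity \cite{LT,LT2}, where $|c_j|$ is a constant multiple of
\[
4^{\alpha j}\,\frac{\Gamma(\gamma+j)}{j!}\,\Gamma(\alpha j+1)\,\Gamma\Bigl(\alpha j+\frac n2\Bigr)\,|\sin\pi\alpha j| .
\]
This series diverges, so the density cannot have the convergent form \eqref{pui}. For $\alpha=1$ the density decays exponentially. Hence no generalized Cauchy field is a section of a Markov field of finite order.

Two questions remain open. The number of hidden dimensions in Theorem \ref{t2}(b) is optimal for evolution equations. For general Markov fields of finite order, we do not know whether $\R^{n+2}$ can always be replaced by $\R^{n+1}$, as it can in \eqref{wm} and \eqref{half}. We also do not know for which rational $\alpha$ and $\gamma$ the symbol can be chosen hypoelliptic.

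\appendix
\section{Derivations of (M1), (M2) and formulas (\ref{core}), (\ref{tail}), (\ref{ind1}), (\ref{ind2})}

\noindent 1. We begin with (M1) and (M2). Write $P=1/F$. The closed linear span of $X$ is isometric to the space $\mathcal H$ of real functions
\[
u(x)=\int e^{ix\cdot\xi}\tilde u(\xi)\,d\xi,\qquad \|u\|^2=\int|\tilde u|^2P\,d\xi<\infty .
\]
Here $\tilde u\in L^1$ by the Cauchy-Schwarz inequality. Let $H(A)$ be the closed span of the $X(x)$ with $x\in A$. Its orthogonal complement corresponds to the space $\mathcal H_0(A)$ of functions vanishing on $A$.

Let $\Gamma$ be the $\varepsilon$-neighborhood of $\partial U$, and let $A_1=U\cup\Gamma$ and $A_2=U^c\cup\Gamma$. The required conditional independence means that $H(A_1)\ominus H(\Gamma)$ is orthogonal to $H(A_2)\ominus H(\Gamma)$. Since $A_1\cup A_2=\R^m$, this is equivalent to the orthogonal decomposition
\begin{equation}\label{dec}
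\mathcal H_0(\Gamma)=\mathcal H_0(A_1)\oplus\mathcal H_0(A_2).
\end{equation}
Under the hypotheses of (M2), $\mathcal H$ contains all real test functions, and \eqref{dec} shows that those supported in disjoint closed balls are orthogonal. The Fourier transform of the tempered distribution $P$ is thus supported at the origin, which proves (M2).

Now let $P$ be a symbol, and fix $\theta'\in(\theta,1)$. Let $\psi$ be an even probability density supported in the unit ball with $0\le\hat\psi(\xi)\le Ce^{-c|\xi|^{\theta'}}$. The convolution square of a suitable Gevrey bump function will do. The function $P(\xi)\hat\psi(\delta\xi)$ decreases rapidly on $\R^m$ and is entire of exponential type at most $\delta$. By the Paley-Wiener theorem its Fourier transform $k_\delta$ is smooth and supported in $|x|\le\delta$. If $u_1$ is continuous with compact support, and $v$ is either of the same kind or in $\mathcal H$, then
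\[
\mathcal E_\delta(u_1,v):=\int\tilde u_1\,\overline{\tilde v}\,P\,\hat\psi(\delta\xi)\,d\xi=(2\pi)^{-2m}\iint u_1(x)v(y)k_\delta(x-y)\,dx\,dy .
\]
Given $u\in\mathcal H_0(\Gamma)$, put $u_1=u\mathbf 1_U$. For $\delta<\varepsilon$ the last integral gives
\[
\mathcal E_\delta(u_1,u_1)=\mathcal E_\delta(u_1,u)\le\mathcal E_\delta(u_1,u_1)^{1/2}\|u\| .
\]
Letting $\delta\to0$, we get $u_1\in\mathcal H$ by Fatou's lemma. Thus $u_1\in\mathcal H_0(A_2)$ and $u-u_1\in\mathcal H_0(A_1)$. For any $u_1\in\mathcal H_0(A_2)$ and $v\in\mathcal H_0(A_1)$ we have $\mathcal E_\delta(u_1,v)=0$ when $\delta<\varepsilon$, so they are orthogonal by dominated convergence. This proves \eqref{dec}, and hence (M1).

\medskip\noindent 2. Next we derive \eqref{core}. After rescaling the cube, it is the case $g=\mathbf 1_B$ of the following statement. If $g(x,\eta)$ is semialgebraic with values in $[0,1]$, where $\eta\in[0,1]^k$, then there is a semialgebraic $\phi$ with $0\le\phi\le g$ such that $v=\int\phi\,d\eta$ is semialgebraic and $\int g^\theta d\eta\le C_\theta v^\theta$ for all $\theta\in(0,1)$.

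Let $k=1$. Let $g^*(x)$ be the supremum of $h|I|$ over all $h\ge0$ and all open intervals $I\subset[0,1]$ on which $g(x,\cdot)\ge h$. This function is semialgebraic. The sets $\{\eta:g(x,\eta)>h\}$ have at most $J$ components, with $J$ independent of $x$ and $h$. So their measure is at most $\min(1,Jg^*(x)/h)$, and, as in Kolmogorov's weak type inequality,
\[
\int_0^1g^\theta\,d\eta\le\int_0^\infty\theta h^{\theta-1}\min(1,Jg^*/h)\,dh=\frac{(Jg^*)^\theta}{1-\theta}.
\]
Choose an admissible pair $h(x)$, $I(x)$ semialgebraically with $h|I|\ge g^*/2$, and take $\phi=h\mathbf 1_I$.

For $k>1$, apply this to the last variable. We get $\phi_1\le g$ such that $g_1=\int\phi_1\,d\eta_k$ is semialgebraic and $\int g^\theta d\eta_k\le C_\theta g_1^\theta$. By induction the statement holds for $g_1$, with some function $\phi_2\le g_1$. Then $\phi=\phi_1\phi_2/g_1$, taken to be $0$ where $g_1=0$, satisfies $\phi\le g$ and $\int\phi\,d\eta_k=\phi_2$. This completes the induction.

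\medskip\noindent 3. To derive \eqref{tail}, apply \eqref{core} to the shells
\[
B_{\omega,r}=A_\omega\cap\{r/2<\max_j|\eta_j|\le r\},\qquad r\ge1,
\]
and call the resulting semialgebraic function $v_1(\omega,r)$. For almost every $\omega$ the set $A_\omega$ has finite volume, so $v_1(\omega,r)\to0$ as $r\to\infty$. The function $v_1$ satisfies a nontrivial polynomial equation, of degree $d$ in $v_1$, say. For generic $\omega$ this equation remains nontrivial in $(r,v_1)$. By the Newton polygon, $v_1(\omega,r)$ is then either eventually zero or asymptotic to $cr^{-s}$, where $s$ is rational with denominator at most $d$. So for almost every $\omega$ it is $O(r^{-1/d})$.

Put $\kappa=1/(4d)$ and
\[
r_0(\omega)=1+\inf\{\rho\ge1:\ v_1(\omega,r)\le r^{-2\kappa}\text{ for all }r\ge\rho\},
\]
with $r_0=1$ on the null set where there is no such $\rho$. This function is semialgebraic. Choose $\theta$ with $2\kappa\theta-k(1-\theta)\ge\kappa$. Then \eqref{core} gives $\vol B_{\omega,r}\le C r^{-\kappa}$ for $r\ge r_0(\omega)$. Summing over the shells of radii $2r,4r,\dots$ yields \eqref{tail}.

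\medskip\noindent 4. Finally we obtain \eqref{ind1} and \eqref{ind2}. Suppose that $P=P_{j-1}$ has been constructed, and write $f=f_{j-1}$. As a polynomial in $\eta$, $P$ has degree $d=4j-2$ and a constant leading coefficient $\ell>0$. Since $\inf c_i>0$ for $i<j$, we have $P\ge c(1+|\eta|)^d$, so $f$ is bounded and continuous. As $|\eta|\to\infty$, the ratio $P/(\ell\eta^d)$ tends to $1$ locally uniformly in $\omega$. Dropping the terms $c_i^2\eta^2$ in \eqref{G} shows that this ratio is at least $1-o(1)$ uniformly in $\omega\in\R^n$.

The function $g=h_j-f$ is even and continuous, and $\inf g>0$. Fix $\delta$ with $0<4\delta<\min(\inf g,1/j)$. Choose an even polynomial $q_0$ lying strictly between $1/(g-\delta)$ and $1/(g-3\delta)$ on $|\omega|\le j+2$. For a large integer $L$, the polynomial $q=q_0+(|\omega|/(j+1))^{2L}$ satisfies $\inf q>0$ and
\begin{equation}\label{qq}
1/q\le g-\delta\ \text{ on }\R^n,\qquad 1/q\ge g-3\delta\ \text{ on }|\omega|\le j .
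\end{equation}
Let $G$ be given by \eqref{G} with $T_j=T$ and $c_j=\pi q/(\ell T^d)$. The polynomial $G-1$ has fixed degree, and its coefficients tend to zero as $T\to\infty$. So \eqref{ind2} holds for all large $T$. By \eqref{cub} with $a_3=0$, the measure $\mu_T=d\eta/(\ell T^dG)$ has total mass $1/q(\omega)$.

Fix $\varepsilon\in(0,1/2)$, and let $I_T=\{\eta:\bigl||\eta|/T-1\bigr|\le\varepsilon\}$. Outside $I_T$ we have $G\ge\varepsilon^2(1+\eta^2/T^2)$. Hence $\mu_T(I_T)=1/q+O(T^{1-d})$, uniformly in $\omega$. We split $\int d\eta/(PG)$ into three parts and let $T\to\infty$.
\begin{itemize}
\item The part over $|\eta|\le\varepsilon T$ is at most $(1-\varepsilon^2)^{-2}f$ for all $\omega$, and it tends to $f$ locally uniformly in $\omega$.
\item The part over $\{|\eta|>\varepsilon T\}\setminus I_T$ is $O(T^{1-d})$, uniformly in $\omega$.
\item The part over $I_T$ equals $\int_{I_T}(\ell T^d/P)\,d\mu_T$. It is at most $(1-\varepsilon)^{-d}/q+o(1)$ uniformly in $\omega$, and at least $(1+\varepsilon)^{-d}/q-o(1)$ locally uniformly in $\omega$.
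\end{itemize}
Since $f$ and $1/q$ are bounded, we can choose first $\varepsilon$ small and then $T>T_{j-1}$ large so that
\[
\int_\R\frac{d\eta}{PG}\le f+\frac1q+\frac\delta2\ \text{ on }\R^n,\qquad
\int_{|\eta|\le2T}\frac{d\eta}{PG}\ge f+\frac1q-\delta\ \text{ on }|\omega|\le j .
\]
By \eqref{qq}, the first integral is at most $h_j-\delta/2$, and the second is at least $h_j-4\delta\ge h_j-1/j$. This is \eqref{ind1}.

\end{document}
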